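# A Short Proof of Constant-Factor Approximation for Binary Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Binary Matrix Factorization (BMF), a binary $m\times n$ matrix $A$ is to be approximated by a product $UV$ of binary matrices with inner dimension $k$. Kumar, Panigrahy, Rahimi, and Woodruff showed that the smallest Frobenius error can be approximated within a constant factor in $2^{O(k^2\log k)}\mathrm{poly}(mn)$ time. Their proof rests on a constant-factor algorithm for $k$-means and on leverage score sampling. We give a short, self-contained proof that needs neither. Its key step is the second derivative test at the maximum of a periodic function.

The algorithm is deterministic. The same argument recovers their $2^{O(k^{\lceil p/2\rceil+1}\log k)}\mathrm{poly}(mn)$ bound for entrywise $\ell_p$ error. Over $\mathrm{GF}(2)$ it gives rank $k$ in $2^{O(k^2\log k)}\mathrm{poly}(mn)$ time, where they obtained rank $O(k\log m)$ in $2^{O(k^3)}\mathrm{poly}(mn)$ time.

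## 1. Introduction

The input to BMF is a matrix $A\in\{0,1\}^{m\times n}$ and an integer $k\ge1$. The task is to find $U\in\{0,1\}^{m\times k}$ and $V\in\{0,1\}^{k\times n}$ that make $UV-A$ small. The error is measured in the Frobenius norm, or more generally in the entrywise norm $\|X\|_p=(\sum_{i,j}|X_{i,j}|^p)^{1/p}$. When the product is over the integers, this amounts to approximating a bipartite graph by a multiset union of $k$ bicliques. When it is over $\mathrm{GF}(2)$, it is low rank approximation over that field.

Over the integers, Chandran et al. (2016) showed how to decide whether zero error is possible in $2^{O(k^2)}\mathrm{poly}(mn)$ time. Ban et al. (2019) and Fomin et al. (2018) gave approximation schemes for the number of wrong entries, with running times doubly exponential in $k$. The main theorem of Kumar et al. (2019) is a constant-factor approximation for Frobenius error in $2^{O(k^2\log k)}\mathrm{poly}(mn)$ time. Velingker et al. (2023) later used coresets and sketching to reach a factor $1+\epsilon$ in $2^{\tilde O(k^2/\epsilon^4)}\mathrm{poly}(mn)$ time, with bicriteria results for $\ell_p$ error and for $\mathrm{GF}(2)$.

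Much of the work in the proof of Kumar et al. is done by two imported theorems. One is the analysis of local search for $k$-means (Kanungo et al., 2004). The other is the subspace embedding property of leverage score sampling, which is proved by matrix concentration (see Woodruff, 2014). For $\ell_p$ error these give way to LP rounding for $k$-median (Charikar et al., 2002) and Lewis weight sampling (Cohen & Peng, 2015). For $\mathrm{GF}(2)$ a third kind of sketch is used.

### 1.1. Our contributions

We prove all three algorithmic theorems of Kumar et al. by one elementary argument. Theorems 5, 7, and 9 below imply their theorems of the same numbers. The proof of the main one, Theorem 5, is entirely contained in Section 3. It uses the triangle inequality, a greedy averaging step, one expectation of a product of independent variables, and the fact that a second derivative is nonpositive at a maximum. It invokes no result on clustering, sketching, or sparsification, and it never mentions an eigenvalue or a matrix inverse. We do not address $(1+\epsilon)$-approximation.

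### 1.2. Sources of the ideas

The plan of clustering the rows and then guessing a few weighted rows is due to Kumar et al. (2019), who build on Razenshteyn et al. (2016). Lemma 1 is the standard greedy analysis of Nemhauser et al. (1978), in the form used for clustering by Boutsidis et al. (2015) and Hsu & Telgarsky (2016). The observation that a one-sided embedding plus one cost bound suffices is also known. It underlies the dual-set sparsification of Boutsidis et al. (2014), proved by the barrier method of Batson et al. (2012), and Kumar et al. use it over $\mathrm{GF}(2)$.

The closest precedent for our key step is Basu et al. (2026). They obtain a one-sided inequality from the extremum of a sum of randomly rotated characters. They turn it into a volume estimate, and then obtain sparsity through the convex geometry and iterated partial coloring of Reis & Rothvoss (2026). Our addition is to replace each character by a function whose second derivative is a constant minus a narrow bump. The weights read off at the extremum are then already sparse.

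Sparsifiers that are two-sided and smaller than ours by a logarithmic factor are known for $p\le 2$ and for $\mathrm{GF}(2)$, with considerably longer proofs (Batson et al., 2012; Reis & Rothvoss, 2026; Dai & Kosov, 2026; Basu et al., 2026). We prove only what BMF needs.

## 2. Technical overview

One algorithm serves all three settings. It has two parameters. For Frobenius error they are $t=O(k\log k)$ and $J=O(k+\log m)$, as fixed in Corollary 4. Inside $O(\cdot)$ we read $\log k$ as $\log 2k$.

**Input:** $A\in\{0,1\}^{m\times n}$ and $k$.
**Output:** $U\in\{0,1\}^{m\times k}$ and $V\in\{0,1\}^{k\times n}$.

1. Greedily choose a short list $L$ of rows of $A$.
2. Enumerate all sets of at most $t$ triples $(u,b,s)$, with $u\in\{0,1\}^k$, $b\in L$, and $s\in\{1,2,4,\dots,2^J\}$.
3. For each set, find a binary $V$ minimizing $\sum_{(u,b,s)}s\,\|uV-b\|^2$, by trying the $2^k$ values of each column.
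4. For each such $V$, find a binary $U$ minimizing $\|UV-A\|_F$, by trying the $2^k$ values of each row.
5. Return the best pair found.

Let $(U^*,V^*)$ be optimal. A triple is a guess that $uV^*$ is close to $b$, together with a weight. For the guesses to pin down $V^*$, every change in $V$ that is large on the rows of $U^*$ must also be large on the weighted rows $u$. The difficulty is to achieve this with $O(k\log k)$ rows. Importance sampling with a union bound over all possible changes to a column gives $O(k^2)$ rows, and hence only $2^{O(k^3)}\mathrm{poly}(mn)$ time.

We instead give each row $u$ a short random arc on the circle $\mathbb R/\mathbb Z$. Every $x\in\mathbb R^k$ then defines a sample, consisting of the rows $u$ for which $ux$ lies in the arc of $u$. A union bound shows that *every* $x$ gives a small sample. The second derivative test shows that *some* $x$ gives a sample that detects all changes.

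## 3. BMF with Frobenius norm error

Fix an optimal pair $(U^*,V^*)$ and let $\mathrm{OPT}=\|U^*V^*-A\|_F$. The letter $u$ denotes a row vector in $\{0,1\}^k$, while $x$ and $y$ denote column vectors. A *weighting* $w$ assigns a number $w_u\ge0$ to each $u$. For a matrix $Y$ with one row $Y_u$ for each $u$, define the seminorm

$$\|Y\|_w=\Big(\sum_u w_u\|Y_u\|^2\Big)^{1/2},$$

where $\|\cdot\|$ is the Euclidean norm. Let $Q$ be the $2^k\times k$ matrix with $Q_u=u$, and let $w^*_u$ count the rows of $U^*$ equal to $u$.

We begin with the list.

**Lemma 1** *In $2^k\mathrm{poly}(mn)$ time one can find a set $L$ of at most $2+2^k\ln(mn)$ rows of $A$ such that some matrix $B$, with all rows $B_u$ in $L$, satisfies $\|QV^*-B\|_{w^*}\le3\,\mathrm{OPT}$.*

**Proof:** Let $a_1,\dots,a_m$ be the rows of $A$. For a nonempty set $L$ of rows put $f(L)=\sum_i\min_{b\in L}\|a_i-b\|^2$, an integer between $0$ and $mn$. Form $R$ by taking, for each $u$, one row of $A$ nearest to $uV^*$. Then $a_i$ is within distance $2\|a_i-uV^*\|$ of $R$ for every $u$, so $f(R)\le4\,\mathrm{OPT}^2$.

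Start with $L=\{a_1\}$ and repeatedly add the row that decreases $f$ the most. At every step,

$$\sum_{b\in R}\big(f(L)-f(L\cup\{b\})\big)\ge f(L)-f(R),$$

as one sees for each $a_i$ separately by keeping only the $b\in R$ nearest to it. Since $|R|\le2^k$, a step decreases $f(L)$ by at least $2^{-k}(f(L)-f(R))$. After $\lfloor2^k\ln(mn)\rfloor+1$ steps the integer $f(L)-f(R)$ is less than $1$, so $f(L)\le4\,\mathrm{OPT}^2$.

Replacing each row of $A$ by its nearest member of $L$ therefore gives a matrix $A'$ with $\|U^*V^*-A'\|_F\le3\,\mathrm{OPT}$. Let $B_u$ be the member of $L$ nearest to $uV^*$. Then $\|QV^*-B\|_{w^*}\le\|U^*V^*-A'\|_F$. ■

Say that a weighting $s$ *dominates* $w$ if

$$\sum_u s_u(uy)^2\ge\sum_u w_u(uy)^2\qquad\text{for all }y\in\mathbb R^k.\tag{1}$$

The next lemma is the key step.

**Lemma 2** *Let $w$ be a weighting. For each $u$ in its support, let $h_u\ge0$ be a continuous function on $\mathbb R/\mathbb Z$ with mean $1$. Then for some $x\in\mathbb R^k$ the weights $w_uh_u(ux)$ dominate $w$.*

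**Proof:** A continuous function of period $1$ and mean zero has an antiderivative of period $1$ and mean zero. Integrating twice gives a function $g_u$ of period $1$ with $g_u''=1-h_u$. Since each $u$ is an integer vector,

$$F(x)=\sum_u w_u\,g_u(ux)$$

has period $1$ in every coordinate, and so attains its maximum at some $x$. Its second derivative there in the direction $y$ is $\sum_u w_u(1-h_u(ux))(uy)^2$, which must be at most $0$. ■

We now take the $h_u$ to be narrow bumps in random positions. Given costs $c_u\ge0$, write $c(w)=\sum_u w_uc_u$.

**Lemma 3** *Let $M\ge2$ be an integer and let $r=k\ln(2kM)+3$. For any costs and any weighting $w$ with at most $M$ nonzero entries, there is a weighting $s$ such that*

1. *$s$ dominates $w$;*
2. *$s$ has at most $5r$ nonzero entries, each satisfying $w_u\le s_u\le Mw_u$;*
3. *$c(s)\le7c(w)$.*

**Proof:** Let $u$ range over the support of $w$. Put $\sigma_u=w_uc_u/c(w)$, or $\sigma_u=0$ if $c(w)=0$, and set

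$$\delta_u=\min\{1/2,\ r\sigma_u+1/M\}.$$

Then $\delta_u\ge1/M$ and $\sum_u\delta_u\le r+1$. Choose independent uniform points $\theta_u\in\mathbb R/\mathbb Z$. With $\mathrm{dist}$ denoting distance on this circle, let

$$T(x)=\{u:\mathrm{dist}(ux,\theta_u)<\delta_u\}.$$

We first make every $T(x)$ small. Round each coordinate of $x$ to the nearest multiple of $1/(kM)$, modulo $1$. This gives one of $(kM)^k$ grid points $z$, and moves each $ux$ by at most $1/(2M)$. Hence $|T(x)|\le N(z)$, where $N(z)$ counts the $u$ with $\mathrm{dist}(uz,\theta_u)<\delta_u+1/(2M)$. By independence,

$$\mathbf E\sum_z2^{N(z)}\le(kM)^k\prod_u\Big(1+2\delta_u+\frac1M\Big)\le e^{r-3}e^{2r+3}<2^{5r}.\tag{2}$$

So we can fix the $\theta_u$ in such a way that $|T(x)|\le5r$ for all $x$.

Next apply Lemma 2 to the tent functions

$$h_u(\tau)=\frac1{\delta_u}\max\Big\{0,\ 1-\frac{\mathrm{dist}(\tau,\theta_u)}{\delta_u}\Big\},\tag{3}$$

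which have mean $1$. For the resulting $x$, set $s_u=w_u/\delta_u$ on $T(x)$ and $s_u=0$ elsewhere. Then $s_u\ge w_uh_u(ux)$, which gives the first property, and the second is immediate. Finally,

$$c(s)=c(w)\sum_{u\in T(x)}\frac{\sigma_u}{\delta_u}\le c(w)\sum_{u\in T(x)}\Big(2\sigma_u+\frac1r\Big)\le7c(w).\qquad■$$

**Corollary 4** *For any costs, $w^*$ is dominated by a weighting $s$ with $c(s)\le98\,c(w^*)$ that has at most $t=O(k\log k)$ nonzero entries, all in $\{1,2,4,\dots,2^J\}$, where $J=O(k+\log m)$.*

**Proof:** Lemma 3 with $M=2^k$ leaves at most $M'=O(k^2)$ nonzero entries. A second application, with $M=M'$, leaves $O(k\log k)$ of them, each between $1$ and $2^kM'm$. Round these up to powers of two. The cost grows by a factor of at most $7\cdot7\cdot2$. ■

We can now analyze the algorithm. Take $B$ from Lemma 1, and apply Corollary 4 with $c_u=\|uV^*-B_u\|^2$. The resulting $s$ satisfies

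$$\|QV^*-B\|_s\le\sqrt{98}\cdot3\,\mathrm{OPT}\le30\,\mathrm{OPT}.$$

The triples $(u,B_u,s_u)$ with $s_u>0$ form one of the sets in Step 2. For this set, Step 3 finds a binary $V$ minimizing $\|QV-B\|_s$. Applying (1) to each column of $V-V^*$, then the triangle inequality, then the minimality of $V$, we get

$$
\begin{aligned}
\|U^*V-U^*V^*\|_F&=\|QV-QV^*\|_{w^*}\le\|QV-QV^*\|_s\\
&\le\|QV-B\|_s+\|QV^*-B\|_s\\
&\le2\|QV^*-B\|_s.
\end{aligned}\tag{4}
$$

Thus Step 4 finds $U$ with $\|UV-A\|_F\le\|U^*V-A\|_F\le61\,\mathrm{OPT}$.

For the running time, put $\ell=\ln(3mn)$. There are $2^k|L|(J+1)\le2^{O(k)}\ell^2$ possible triples. Since $\ell^{2t}\le(2t)!\,e^{\ell}$, the number of sets in Step 2 is at most

$$2^{O(kt)}\ell^{2t}\le2^{O(kt+t\log t)}\,mn.\tag{5}$$

Each set takes $2^{O(k)}\mathrm{poly}(mn)$ time, and $t=O(k\log k)$. This proves the main theorem.

**Theorem 5** *Given $A\in\{0,1\}^{m\times n}$ and $k$, one can deterministically compute $U\in\{0,1\}^{m\times k}$ and $V\in\{0,1\}^{k\times n}$ with*

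$$\|UV-A\|_F^2\le61^2\min_{U'\in\{0,1\}^{m\times k},\,V'\in\{0,1\}^{k\times n}}\|U'V'-A\|_F^2$$

*in $2^{O(k^2\log k)}\mathrm{poly}(mn)$ time.*

## 4. Generalization to $p$-norm error

Fix $p\ge1$; implied constants in this section may depend on $p$. Say that $s$ *$q$-dominates* $w$ if (1) holds with $|uy|^q$ in place of $(uy)^2$. For $q<2$ we replace the second derivative by an integral of second differences, the classical formula for the fractional Laplacian.

**Lemma 6** *For every $0<q\le2$, Lemma 3 holds with $q$-domination in place of domination.*

**Proof:** It suffices to prove the $q$-version of Lemma 2 for the tents (3) and $q<2$. A tent is symmetric about $\theta_u$, continuous, and piecewise linear. Its $j$th Fourier coefficient therefore decays like $j^{-2}$, and

$$h_u(\tau)=1+\sum_{j\ge1}\alpha_{u,j}\cos\big(2\pi j(\tau-\theta_u)\big),\qquad\sum_j|\alpha_{u,j}|<\infty.$$

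Define

$$g_u(\tau)=\sum_{j\ge1}\frac{\alpha_{u,j}}{j^q}\cos\big(2\pi j(\tau-\theta_u)\big),\qquad\gamma=\int_0^\infty\frac{2-2\cos2\pi\lambda}{\lambda^{1+q}}\,d\lambda.$$

Here $0<\gamma<\infty$ because $0<q<2$. For real $z$, the identity $2\cos a-\cos(a+b)-\cos(a-b)=(2-2\cos b)\cos a$ and a rescaling of $\lambda$ in each term give

$$\int_0^\infty\frac{2g_u(\tau)-g_u(\tau+\lambda z)-g_u(\tau-\lambda z)}{\lambda^{1+q}}\,d\lambda=\gamma\,|z|^q\,(h_u(\tau)-1).$$

Termwise integration is valid because the absolute value of the $j$th term integrates to at most $\gamma|z|^q|\alpha_{u,j}|$.

Let $x$ maximize the continuous periodic function $F(x)=\sum_uw_ug_u(ux)$. Then $2F(x)-F(x+\lambda y)-F(x-\lambda y)\ge0$ for all $y$ and $\lambda$. Integrating against $\lambda^{-1-q}\,d\lambda$ yields $\sum_uw_u(h_u(ux)-1)|uy|^q\ge0$. ■

Larger exponents are handled by the usual passage to tensor powers (compare Schechtman, 2011). Let $d=\lceil p/2\rceil$ and $q=p/d\le2$. The vectors $u^{\otimes d}$ are distinct binary vectors of length $k^d$, and

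$$|u^{\otimes d}\,y^{\otimes d}|^q=|uy|^p.$$

So $q$-domination for these vectors implies $p$-domination for the vectors $u$. Apply Lemma 6 twice in dimension $k^d$. The bound on the support goes from $2^k$ to $O(k^{d+1})$, and then to $O(k^d\log k)$. After rounding, Corollary 4 holds for $p$-domination with $t=O(k^d\log k)$ and $J=O(k+\log m)$.

Run the algorithm with these parameters, using $\|\cdot\|_p^p$ in place of squared norms. Let $(U^*,V^*)$ and $\mathrm{OPT}$ refer to the $p$-norm, and put $\|Y\|_w=(\sum_uw_u\|Y_u\|_p^p)^{1/p}$. In Lemma 1 the function $f$ is unchanged, since the rows of $A$ are binary. We now have $f(R)\le(2\,\mathrm{OPT})^p$, and the same conclusion follows. With $c_u=\|uV^*-B_u\|_p^p$, the chain (4) gives

$$\|UV-A\|_p\le(1+6\cdot98^{1/p})\,\mathrm{OPT},$$

and (5) bounds the running time. For noninteger $p$, the algorithm can use integer approximations to $1^p,\dots,k^p$ that are correct within a factor of $2$. This affects only the constant.

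**Theorem 7** *For every fixed $p\ge1$ there is a constant $C_p$ such that, given $A\in\{0,1\}^{m\times n}$ and $k$, one can deterministically compute $U\in\{0,1\}^{m\times k}$ and $V\in\{0,1\}^{k\times n}$ with*

$$\|UV-A\|_p^p\le C_p\min_{U'\in\{0,1\}^{m\times k},\,V'\in\{0,1\}^{k\times n}}\|U'V'-A\|_p^p$$

*in $2^{O(k^{\lceil p/2\rceil+1}\log k)}\mathrm{poly}(mn)$ time.*

## 5. BMF over $\mathrm{GF}(2)$

We return to the norms of Section 3. Matrix products are now reduced modulo $2$ and then viewed as real $0/1$ matrices, so $\|UV-A\|_F^2$ counts wrong entries. Lemma 1 and its proof are unchanged. For columns $v$ and $v^*$, the bits $uv$ and $uv^*$ differ exactly when $u(v+v^*)=1$. The condition needed in (4) is therefore

$$\sum_{u:\,uy=1}s_u\ge\sum_{u:\,uy=1}w_u\qquad\text{for all }y\in\mathrm{GF}(2)^k.\tag{6}$$

To obtain it, we replace the circle by a finite group.

**Lemma 8** *Lemma 3 holds with (6) in place of domination.*

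**Proof:** Keep the numbers $\delta_u$. Let $H$ be a vector space over $\mathrm{GF}(2)$ with $M\le|H|<2M$. For each $u$ in the support of $w$, independently choose a uniformly random set $W_u\subseteq H$ of size $\lceil\delta_u|H|\rceil$. Its density $\mu_u$ lies between $\delta_u$ and $\delta_u+1/M$. For $x\in H^k$ write $ux=\sum_ju_jx_j\in H$ and $T(x)=\{u:ux\in W_u\}$. As in (2),

$$\mathbf E\sum_{x\in H^k}2^{|T(x)|}\le(2M)^k\prod_u(1+\mu_u)<2^{5r},$$

so we can fix the sets $W_u$ with $|T(x)|\le5r$ for all $x$.

Let $h_u$ equal $1/\mu_u$ on $W_u$ and $0$ elsewhere, and let $x$ maximize $F(x)=\sum_uw_uh_u(ux)$. Given $y\in\mathrm{GF}(2)^k$, draw $\lambda\in H$ uniformly and put $x'_j=x_j+y_j\lambda$. Then $ux'=ux$ if $uy=0$, and $ux'$ is uniform on $H$ if $uy=1$. Hence

$$0\le F(x)-\mathbf E\,F(x')=\sum_{u:\,uy=1}w_u\,(h_u(ux)-1).$$

Set $s_u=w_u/\delta_u$ on $T(x)$ and $s_u=0$ elsewhere. Since $s_u\ge w_uh_u(ux)$, condition (6) holds. The other two properties follow exactly as in Lemma 3. ■

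Corollary 4 and the bounds (4) and (5) now apply as written.

**Theorem 9** *With all products over $\mathrm{GF}(2)$, given $A\in\{0,1\}^{m\times n}$ and $k$, one can deterministically compute $U\in\{0,1\}^{m\times k}$ and $V\in\{0,1\}^{k\times n}$ with*

$$\|UV-A\|_F^2\le61^2\min_{U'\in\{0,1\}^{m\times k},\,V'\in\{0,1\}^{k\times n}}\|U'V'-A\|_F^2$$

*in $2^{O(k^2\log k)}\mathrm{poly}(mn)$ time.*

## 6. Conclusions

Constant-factor approximation for BMF needs only a greedy list of candidate rows and a sparse weighting that dominates the rows of $U^*$. Such a weighting can be read off at the maximum of a single function, for Frobenius error, for $\ell_p$ error, and over $\mathrm{GF}(2)$. We have not optimized the constants. It would be interesting to know whether an equally short argument gives a factor $1+\epsilon$, or removes the $\log k$ from the exponent.
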